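# A Short Proof of the Conditional Remote Rate-Distortion Formula for Compressed Sensing of Sparse Gaussian Sources

Claude

*Autonomous unpublished manuscript*

**Abstract**—We consider lossy compressed sensing (CS) of a memoryless sparse Gaussian source, measured linearly in Gaussian noise, when both the encoder and the decoder know the support. Leinonen, Codreanu, Juntti, and Kramer expressed the least rate for a given mean square error as the value of a convex program. We give a short, self-contained proof that invokes no coding theorem and no known rate-distortion function. It uses one likelihood ratio that averages to one in each of its two arguments. One average gives the converse through Jensen's inequality. The other defines a test channel, which a symmetry argument turns into a block code. The proof covers the operational and the information definitions of the rate, every measurement matrix, and every support distribution. We also restore a normalizing factor missing from the printed formula.

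*Index Terms*—Compressed sensing, remote source coding, side information, rate-distortion theory, change of measure.

## I. INTRODUCTION

A sensor that uses compressed sensing (CS) sees a sparse signal only through a few noisy linear measurements, which it must describe with finitely many bits. The best trade-off between rate and distortion is given by a *remote* rate-distortion function (RDF) [2], [3]. For sparse sources this function is hard to evaluate, so computable lower bounds serve as benchmarks for practical quantizers.

Leinonen *et al.* [1] obtained such a bound by revealing the support to both terminals as side information (SI). Their main result [1, Theorem 1] evaluates the resulting *conditional remote RDF* for Gaussian amplitudes, Gaussian noise, and mean square error (MSE). The derivation rests on four earlier results:

1. Gray's conditional coding theorem [4], whose extension to remote, continuous sources is stated in [1] without proof;
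2. the decomposition of a conditional RDF over the values of the SI [4];
3. the reduction of a remote RDF to the direct RDF of an estimator [2], [3];
4. the RDF of a Gaussian vector [5], [6].

*Contributions:* We prove the theorem under the same assumptions, without using any of these four results. From the earlier derivation we keep only the diagonalization of the minimum MSE (MMSE) estimator and the orthogonality principle. The rest of the proof has two parts:

- The converse is one application of Jensen's inequality. It treats test channels and block codes together, with no differential entropy, chain rule, or single-letterization.
- The direct part uses one Gaussian codebook for all support sequences. Its analysis rests on the fact that at most one of several exchangeable words can be strictly closest to the source. It needs no typical sets and no splitting of the block by support.

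Apart from elementary probability and linear algebra, we use only the definition of mutual information and its bound by the logarithm of the alphabet size.

*Related works:* Recent treatments of directly observed Gaussian mixtures [7], [8] follow the same route as [1]: they take the Gaussian RDF of each component as known and then allocate distortion among the components. Items 2–4 can also be bypassed by running the entropy argument of [6, Sect. 10.3.3] on the MMSE estimator, conditionally on the support. That evaluates the mutual information formula, but still leaves item 1 to be proved.

Our tools have well-known precedents. The orthogonality step is that of Wolf and Ziv [3], and the test channel is the classical Gaussian one. The converse is an instance of the Donsker–Varadhan inequality [9], which also underlies the dual form of the RDF [5]. Scaling one codebook by the state parallels the scheme of Caire and Shamai for fading channels [10].

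The closest covering arguments we know are those of Polyanskiy and Wu [11, Ch. 25] and Elkayam and Feder [12], [13]. They evaluate the distribution of the best codeword's distortion, or of its rank, and integrate it. The rank of a test-channel sample is also central to the Poisson matching lemma [14]. We need only the probability that such a sample comes first. Our contribution is this shortcut and the arrangement of the whole proof around one likelihood ratio.

*Organization:* Section II defines the model and the problem. Section III proves the theorem, and Section IV concludes.

*Notations:* A block $(\mathbf X_1,\dots,\mathbf X_m)$ is written $\mathbf X^m$. The Euclidean norm is $\|\cdot\|$, the entrywise product is $\odot$, and $a^+=\max\{a,0\}$. The density of $\mathcal N(0,v)$ for $v>0$ is $\phi_v$, and $\mathcal N(0,0)$ is the point mass at zero. The base of $\log$ is 2, and $\inf\emptyset=\infty$.

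## II. LOSSY CS WITH SUPPORT SIDE INFORMATION

### A. Source and Measurement Model

Let $1\le K\le M\le N$, and fix any $\boldsymbol\Phi\in\mathbb R^{M\times N}$. The source and the measurements are

$$
\mathbf X_n=\mathbf G_n\odot\mathbf B_n,\qquad \mathbf Y_n=\boldsymbol\Phi\mathbf X_n+\mathbf W_n,\qquad n=1,2,\dots
$$

The sequences $\{\mathbf G_n\}$, $\{\mathbf B_n\}$, and $\{\mathbf W_n\}$ are i.i.d. and mutually independent. Here $\mathbf G_n\sim\mathcal N(\mathbf 0,\boldsymbol\Sigma_{\mathbf G})$ and $\mathbf W_n\sim\mathcal N(\mathbf 0,\boldsymbol\Sigma_{\mathbf W})$, with positive definite covariances. The support vector $\mathbf B_n\in\{0,1\}^N$ has exactly $K$ ones and equals the pattern $\mathbf b_s$ with probability $p_s$.

Patterns of probability zero play no role, so we assume that every $p_s>0$. We write $S_n$ for the index of $\mathbf B_n$, and omit $n$ when a single letter is meant.

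### B. Lossy CS Problem

A *reproduction* is a random block $\hat{\mathbf X}^m$ of vectors in $\mathbb R^N$ that is conditionally independent of $\mathbf X^m$ given $(\mathbf Y^m,\mathbf B^m)$. Its *distortion* is

$$
\frac1{mN}\sum_{n=1}^m\mathbb E\|\mathbf X_n-\hat{\mathbf X}_n\|^2 .
$$

A *code of rate $R$* maps $(\mathbf Y^m,\mathbf B^m)$ to one of at most $2^{mNR}$ indices, and maps the index and $\mathbf B^m$ to a reproduction. A pair $(R,D)$ is *achievable* if there are codes of rate $R$ whose distortions have limit superior at most $D$ as $m\to\infty$.

**Definition 1.** (*Conditional remote RDF*) $R^{\rm rem}_{\mathbf X|\mathbf B}(D)$ is the infimum of the rates $R$ for which $(R,D)$ lies in the closure of the achievable pairs. Its information counterpart $R^{\rm I}(D)$ is the infimum of $\frac1N I(\mathbf Y;\hat{\mathbf X}|\mathbf B)$ over reproductions of length one with distortion at most $D$.

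These are (10) and (12a) of [1]. We do not assume that they are equal.

### C. Distortion Allocations

Let $\boldsymbol\Sigma_{\mathbf X_s}$ be the $K\times K$ submatrix of $\boldsymbol\Sigma_{\mathbf G}$ on the support of $\mathbf b_s$, and let $\boldsymbol\Phi_s$ hold the corresponding columns of $\boldsymbol\Phi$. Let $\lambda_{s,1},\dots,\lambda_{s,K}\ge0$ be the eigenvalues of

$$
\boldsymbol\Sigma_{\mathbf Z_s}=\boldsymbol\Sigma_{\mathbf X_s}\boldsymbol\Phi_s^{\rm T}\big(\boldsymbol\Phi_s\boldsymbol\Sigma_{\mathbf X_s}\boldsymbol\Phi_s^{\rm T}+\boldsymbol\Sigma_{\mathbf W}\big)^{-1}\boldsymbol\Phi_s\boldsymbol\Sigma_{\mathbf X_s},
$$

and put

$$
D_{\mathbf Z|\mathbf B}=\frac1N\sum_s p_s\operatorname{Tr}(\boldsymbol\Sigma_{\mathbf X_s}-\boldsymbol\Sigma_{\mathbf Z_s}),\qquad D_{\max}=\frac1N\sum_s p_s\operatorname{Tr}(\boldsymbol\Sigma_{\mathbf X_s}).
$$

**Definition 2.** (*Allocation*) An allocation is an array $\boldsymbol\delta=(\delta_{s,k})$ of nonnegative reals. Its rate and distortion are

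$$
r(\boldsymbol\delta)=\frac1N\sum_{s,k}p_s\Big(\frac12\log\frac{\lambda_{s,k}}{\delta_{s,k}}\Big)^{+},\qquad 
\Delta(\boldsymbol\delta)=D_{\mathbf Z|\mathbf B}+\frac1N\sum_{s,k}p_s\delta_{s,k}.
$$

A term of $r$ is $0$ if $\lambda_{s,k}=0$, and is $\infty$ if $\delta_{s,k}=0<\lambda_{s,k}$. As a map into $[0,\infty]$, the function $r$ is continuous, convex, and nonincreasing in each entry.

## III. DERIVATION OF THE CONDITIONAL REMOTE RDF

### A. MMSE Coordinates

Given $S=s$, the pair $(\mathbf X,\mathbf Y)$ is jointly Gaussian. The MMSE estimator of $\mathbf X$ is therefore Gaussian, vanishes off the support, and has covariance $\boldsymbol\Sigma_{\mathbf Z_s}$ on it. Let $\boldsymbol Q_s\in\mathbb R^{N\times K}$ hold orthonormal eigenvectors of $\boldsymbol\Sigma_{\mathbf Z_s}$, padded with zeros off the support. Then

$$
\mathbb E[\mathbf X|\mathbf Y,S]=\boldsymbol Q_S\mathbf Z,
$$

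where $\mathbf Z$ is a function of $(\mathbf Y,S)$. Given $S=s$, its law is $\mu_s=\prod_{k}\mathcal N(0,\lambda_{s,k})$.

For any reproduction, put $\mathbf U_n=\boldsymbol Q_{S_n}^{\rm T}\hat{\mathbf X}_n$. Since the source is memoryless, $\mathbf X_n-\boldsymbol Q_{S_n}\mathbf Z_n$ has mean zero given $(\mathbf Y^m,S^m,\hat{\mathbf X}^m)$. Hence

$$
\begin{aligned}
\mathbb E\|\mathbf X_n-\hat{\mathbf X}_n\|^2&=ND_{\mathbf Z|\mathbf B}+\mathbb E\|\boldsymbol Q_{S_n}\mathbf Z_n-\hat{\mathbf X}_n\|^2\\
&\ge ND_{\mathbf Z|\mathbf B}+\mathbb E\|\mathbf Z_n-\mathbf U_n\|^2,
\end{aligned}\tag{1}
$$

with equality if $\hat{\mathbf X}_n=\boldsymbol Q_{S_n}\mathbf U_n$. Define the *errors* of the reproduction as

$$
\varepsilon_{s,k}=\frac1m\sum_{n=1}^m\mathbb E\big[(Z_{n,k}-U_{n,k})^2\,\big|\,S_n=s\big].
$$

By (1), the distortion is at least $\Delta(\boldsymbol\varepsilon)$, with equality under the same condition.

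### B. The Likelihood Ratio

Fix an allocation with $r(\boldsymbol\delta)<\infty$. Call $(s,k)$ *active* if $\delta_{s,k}<\lambda_{s,k}$, in which case $\delta_{s,k}>0$. Define

$$
\rho_s(\mathbf z,\mathbf u)=\prod_{k:\,(s,k)\text{ active}}\frac{\phi_{\delta_{s,k}}(z_k-u_k)}{\phi_{\lambda_{s,k}}(z_k)},\qquad 
L=\prod_{n=1}^m\rho_{S_n}(\mathbf Z_n,\mathbf U_n),
$$

and let $\nu_s=\prod_k\mathcal N\big(0,(\lambda_{s,k}-\delta_{s,k})^+\big)$.

**Lemma 1.** *For all $s$, all $\mathbf u$ in (2), and all $\mathbf z$ in (3),*

$$
\int\rho_s(\mathbf z,\mathbf u)\,\mu_s({\rm d}\mathbf z)=1,\tag{2}
$$

$$
\int\rho_s(\mathbf z,\mathbf u)\,\nu_s({\rm d}\mathbf u)=1.\tag{3}
$$

*For every reproduction with finite errors, $\log L$ is integrable and*

$$
\frac{\mathbb E\log L}{mN}=r(\boldsymbol\delta)+\frac1{2N\ln2}\sum_{(s,k)\text{ active}}p_s\Big(1-\frac{\varepsilon_{s,k}}{\delta_{s,k}}\Big).\tag{4}
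$$

*Proof.* Consider one active factor. Equation (2) says that $\phi_\delta$ integrates to one, and (3) says that $\phi_\delta*\phi_{\lambda-\delta}=\phi_\lambda$. The logarithm of the factor is

$$
\frac12\log\frac\lambda\delta+\frac1{2\ln2}\Big(\frac{z^2}{\lambda}-\frac{(z-u)^2}{\delta}\Big).
$$

Taking expectations and summing gives (4). ∎

### C. Converse

**Proposition 1.** *Every reproduction of length $m$ with finite distortion satisfies*

$$
I(\mathbf Y^m;\hat{\mathbf X}^m|\mathbf B^m)\ge mN\,r(\boldsymbol\varepsilon).
$$

*Proof.* Call the left side $I$, and assume that it is finite. Let $\mathbb P$ be the law of $(S^m,\mathbf Y^m,\hat{\mathbf X}^m)$. Let $\mathbb P_0$ be the law under which $\mathbf Y^m$ and $\hat{\mathbf X}^m$ keep their conditional laws given $S^m$, but are conditionally independent. By definition, $I=\mathbb E\log g$, where $g={\rm d}\mathbb P/{\rm d}\mathbb P_0$.

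Form $L$ with $\delta_{s,k}=\varepsilon_{s,k}+\eta$, where $\eta>0$. Under $\mathbb P_0$, given $(S^m,\hat{\mathbf X}^m)$, the $\mathbf U_n$ are fixed and the $\mathbf Z_n$ are independent with laws $\mu_{S_n}$. Thus $\mathbb E_0L=1$ by (2). By (4) and Jensen's inequality,

$$
mN\,r(\boldsymbol\delta)-I\le\mathbb E\log\frac Lg\le\log\mathbb E\frac Lg\le\log\mathbb E_0L=0 .
$$

Let $\eta\downarrow0$. ∎

### D. Achievability

**Proposition 2.** *Let $r(\boldsymbol\delta)<\infty$.*

*(a) Some reproduction of length one has distortion at most $\Delta(\boldsymbol\delta)$ and satisfies $I(\mathbf Y;\hat{\mathbf X}|\mathbf B)=Nr(\boldsymbol\delta)$.*

*(b) The pair $(R,\Delta(\boldsymbol\delta))$ is achievable for every $R>r(\boldsymbol\delta)$.*

*Proof.* (a) Given $(\mathbf Y,S)$, draw $\mathbf U$ from $\rho_S(\mathbf Z,\mathbf u)\,\nu_S({\rm d}\mathbf u)$, which is a probability law by (3). Output $\hat{\mathbf X}=\boldsymbol Q_S\mathbf U$.

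Given $S=s$, the pair $(\mathbf Z,\mathbf U)$ has density $\rho_s$ with respect to $\mu_s\times\nu_s$. By (2), $\mathbf U$ then has law $\nu_s$. For active $(s,k)$, the difference $Z_k-U_k$ has law $\mathcal N(0,\delta_{s,k})$, and otherwise $U_k=0$. Hence $\varepsilon_{s,k}=\min\{\delta_{s,k},\lambda_{s,k}\}$, and the distortion is at most $\Delta(\boldsymbol\delta)$.

Moreover, $\rho_S$ is the density of the law of $\mathbf U$ given $(\mathbf Y,S)$ with respect to its law given $S$. Since $\mathbf U$ and $\hat{\mathbf X}$ determine each other given $S$, (4) yields

$$
I(\mathbf Y;\hat{\mathbf X}|\mathbf B)=\mathbb E\log\rho_S(\mathbf Z,\mathbf U)=Nr(\boldsymbol\delta).\tag{5}
$$

(b) Let $J=\lfloor2^{mNR}\rfloor$. Independently of the source and the noise, draw a codebook of i.i.d. standard Gaussian numbers $\xi^{(j)}_{n,k}$. Both terminals form the words

$$
U^{(j)}_{n,k}=\sqrt{(\lambda_{S_n,k}-\delta_{S_n,k})^+}\;\xi^{(j)}_{n,k},\qquad j=1,\dots,J.
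$$

Given $(\mathbf Y^m,S^m)$, these words are i.i.d. with law $\prod_n\nu_{S_n}$. The encoder sends the first $j$ that minimizes

$$
T_j=\frac1m\sum_{n=1}^m\|\mathbf Z_n-\mathbf U^{(j)}_n\|^2,
$$

and the decoder outputs $\hat{\mathbf X}_n=\boldsymbol Q_{S_n}\mathbf U_n^{(j)}$. By (1), the distortion averaged over codebooks is $D_{\mathbf Z|\mathbf B}+N^{-1}\mathbb E\min_{1\le j\le J}T_j$.

For the analysis only, draw an extra word, numbered $0$, letter by letter from the channel of part (a) and independently of the codebook. Let $\mathcal E$ be the event that $T_0<T_j$ for all $j\ge1$. Then

$$
\min_{1\le j\le J}T_j\le T_0+T_1\mathbf 1_{\mathcal E}.\tag{6}
$$

Let $\mathbb P$ be the joint law of $(\mathbf Y^m,S^m)$ and the $J+1$ words. Let $\mathbb P_0$ be their law when word $0$ is instead drawn like the other words. Then ${\rm d}\mathbb P/{\rm d}\mathbb P_0=L$, evaluated at word $0$.

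Under $\mathbb P_0$ the variables $T_0,\dots,T_J$ are exchangeable, and at most one of them is strictly smallest. Thus $\mathbb P_0(\mathcal E)\le1/(J+1)\le2^{-mNR}$. For $r(\boldsymbol\delta)<R'<R$, it follows that

$$
\mathbb P(\mathcal E)\le\mathbb P\big(L>2^{mNR'}\big)+2^{mNR'}2^{-mNR}.\tag{7}
$$

Under $\mathbb P$, by (5), $\log L$ is a sum of $m$ i.i.d. terms of mean $Nr(\boldsymbol\delta)$. The weak law of large numbers therefore shows that (7) tends to zero as $m\to\infty$.

By convexity, $\mathbb ET_1^2\le\mathbb E\|\mathbf Z_1-\mathbf U_1^{(1)}\|^4$, which is finite and does not depend on $m$. The Cauchy–Schwarz inequality now gives $\mathbb E[T_1\mathbf 1_{\mathcal E}]\to0$. By (6) and part (a), the averaged distortion is at most $\Delta(\boldsymbol\delta)+o(1)$. For each $m$, some fixed codebook does at least as well as the average. ∎

### E. Characterization of the Conditional Remote RDF

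**Theorem 1** ([1, Theorem 1], normalized as in Remark 1). *For the model of Section II and every $D\ge D_{\mathbf Z|\mathbf B}$, both $R^{\rm rem}_{\mathbf X|\mathbf B}(D)$ and $R^{\rm I}(D)$ equal the value of the convex program*

$$
R^*(D)=\min_{\substack{\delta_{s,k}\ge0\\[2pt] \frac1N\sum_{s,k}p_s\delta_{s,k}=D-D_{\mathbf Z|\mathbf B}}}\ \frac1N\sum_{s}\sum_{k=1}^Kp_s\max\Big\{0,\frac12\log\frac{\lambda_{s,k}}{\delta_{s,k}}\Big\}.\tag{8}
$$

*This value is positive, possibly infinite, for $D_{\mathbf Z|\mathbf B}\le D<D_{\max}$. It is zero for $D\ge D_{\max}$.*

*Proof.* The program minimizes the continuous convex function $r$ over the compact convex set $\{\Delta=D\}$, so the minimum is attained. Since $r$ is nonincreasing in each entry, the constraint may be relaxed to $\Delta\le D$.

If $R^*(D)<\infty$, Proposition 2 applied to a minimizer shows that both functions are at most $R^*(D)$. Proposition 1 with $m=1$ gives $R^{\rm I}(D)\ge R^*(D)$.

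For a code of rate $R$, the reproduction takes at most $2^{mNR}$ values given $\mathbf B^m$. Its mutual information is thus at most $mNR$, and Proposition 1 gives $r(\boldsymbol\varepsilon)\le R$. So if $(R,D)$ lies in the closure of the achievable pairs, there are allocations $\boldsymbol\varepsilon^{(i)}$ with

$$
r(\boldsymbol\varepsilon^{(i)})\le R+1/i,\qquad\Delta(\boldsymbol\varepsilon^{(i)})\le D+1/i.
$$

They are bounded, and any limit point shows that $R^*(D)\le R$. Hence $R^{\rm rem}_{\mathbf X|\mathbf B}(D)\ge R^*(D)$.

Finally, $r(\boldsymbol\delta)=0$ exactly when $\delta_{s,k}\ge\lambda_{s,k}$ for all $s,k$. Since $\Delta(\boldsymbol\lambda)=D_{\max}$, such an allocation is feasible exactly when $D\ge D_{\max}$. ∎

*Remark 1.* The constraint printed in [1, Eq. (28)] lacks the factor $1/N$ that appears in (8). The omission starts in [1, Eq. (25)], where the sum of the coordinate errors is equated with a per-entry distortion. The factor is necessary. For example, take $N=M=K=2$, let $\boldsymbol\Phi$, $\boldsymbol\Sigma_{\mathbf G}$, and $\boldsymbol\Sigma_{\mathbf W}$ be identity matrices, and let $D=3/4$. The true rate is then $1/2$ bit per entry, whereas the printed constraint gives $1$ bit.

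*Remark 2.* The encoder in Proposition 2 uses the measurements only through the MMSE estimate. The optimality of estimating first and compressing afterwards [1, Proposition 1] is therefore a consequence of the proof.

*Remark 3.* The model enters only through Section III-A. The same proof thus applies to any memoryless triple $(\mathbf X,\mathbf Y,S)$ in which $S$ takes finitely many values, is known at both terminals, and makes $(\mathbf X,\mathbf Y)$ conditionally jointly Gaussian with mean zero. One takes $K=N$ and uses the eigenvalues of the conditional covariances of $\mathbb E[\mathbf X|\mathbf Y,S]$.

## IV. CONCLUSIONS

We proved the formula for the conditional remote RDF of a sparse Gaussian source with support SI, together with its coding theorem, from the two normalizations (2) and (3) of one likelihood ratio. The first bounds every reproduction from below, and the second supplies the test channel against which a random codebook is compared. The argument needs the support at both terminals. Without it, the formula remains a lower bound on the remote RDF, as in [1].
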